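\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{Antilattices and Efficient Limits of the Proximal Point Method\\ for Vector Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The proximal point method of Bento, Ferreira and Pereira scalarizes a cone-convex map along a prescribed sequence of directions. With bounded regularization parameters, its limit is weakly efficient. For maps with values in the interior of the ordering cone $C\subset\mathbb{R}^m$, we prove that directions staying away from the boundary of $C$ can guarantee that every limit is efficient if and only if the order is an antilattice. The same condition characterizes, for arbitrary prescribed directions, the existence of a rate for the efficiency gap that does not depend on the map. For an antilattice, a cycle of at most $m(m+1)/2$ directions gives the rate $O(1/k)$. For $m\geq 6$, some polyhedral antilattices need at least $(m-3)(m-4)/2$ directions. The Loewner order on $r\times r$ matrices needs exactly $2r-1$ directions in the complex case and $2r-O(\log r)$ in the real case.\\

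\noindent
{\bf Keywords:} Proximal method; Vector optimization; Efficient points; Antilattices; Lower bounds; Hadamard manifolds.

\noindent
{\bf AMS:} 90C29, 65K05, 46A40, 52A20.
\end{abstract}

\section{Introduction}

Over the past two decades, the proximal point method has been carried from linear spaces to spaces of nonpositive curvature; see, for instance, \cite{Bacak2013,FO2002,LLM2009}. It has also been adapted to objectives that take values in a space ordered by a convex cone $C\subset\mathbb{R}^m$. Contributions of the second kind include Bonnel et al. \cite{BIS2005} and Bento et al. \cite{BCNS2014}. The two lines meet in the paper of Bento, Ferreira and Pereira \cite{BFP}, whose $k$-th subproblem uses the nonlinear scalarization of Gerth and Weidner \cite{GW1990} along a direction $e^k\in\inte C$. Their theorem gives convergence to a weakly efficient point for every sequence of directions.

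A weakly efficient point may still be dominated, so one would like the limit to be efficient. The classical remedies change the subproblem. Bonnel et al. \cite{BIS2005} use strictly positive linear weights, and Steuer and Choo \cite{SC1983} add a linear term to the Tchebycheff function. Weidner \cite{Weidner2016} characterizes efficient points through the unmodified scalarization, with parameters that depend on the point. The $O(1/k)$ estimate of Tanabe et al. \cite{TFY2023} for convex multiobjective problems does not detect efficiency either, because its merit function vanishes at every weakly efficient point. This leaves open how much can be gained, within the method of \cite{BFP}, from the freedom to choose the directions.

We answer this question for $C$-convex objectives $F$ with values in $\inte C$, a normalization that a translation achieves whenever $F$ is bounded below. The answer depends on whether the order is an antilattice, that is, whether only comparable pairs have an infimum. If it is, and the regularization parameters are bounded, then a fixed cycle of at most $m(m+1)/2$ directions makes every limit efficient. Moreover, the efficiency gap $\|F(p^k)-F(q)\|$, for any point $q$ dominating the iterate $p^k$, is $O(d^2(p^0,q)/k)$ uniformly in $F$. If it is not, then no prescribed sequence of directions gives a uniform rate, and no sequence in a compact subset of $\inte C$ guarantees efficiency. The nonnegative orthant is of the second kind, while the Lorentz and semidefinite cones are of the first.

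We then bound from below the number of directions that an antilattice needs. For $m\geq6$ we construct a polyhedral example needing at least $(m-3)(m-4)/2$ directions, so the leading term $m^2/2$ of the upper bound is optimal. For semidefinite matrices of order $r$ there is a topological obstruction. It shows that the least number is $2r-1$ over $\mathbb{C}$ and $2r-O(\log r)$ over $\mathbb{R}$. We have not found these results in the literature, even for Euclidean spaces.

The plan is the following. Section~\ref{ssec1} fixes the notation, and Section~\ref{sec2} recalls the method. Section~\ref{sec3} characterizes the directions and the cones that guarantee efficiency. The lower bounds are proved in Section~\ref{sec4}, and Section~\ref{sec5} discusses their scope.

\subsection{Notation and Terminology}\label{ssec1}

Throughout, $M$ is any Hadamard manifold of finite dimension $n\geq1$, with distance $d$. We use the following standard facts; see \cite{Sakai1996}. Closed balls of $M$ are compact, $d(\cdot,q)$ is convex, and $d^2(\cdot,q)$ is $C^\infty$. For every geodesic $\gamma:[0,1]\to M$,
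\begin{equation}\label{eq:sc}
d^2(\gamma(t),q)\leq(1-t)d^2(\gamma(0),q)+t\,d^2(\gamma(1),q)-t(1-t)d^2(\gamma(0),\gamma(1)).
\end{equation}

Let $m\geq2$ and let $C\subset\mathbb{R}^m$ be a closed, pointed, convex cone with nonempty interior. We write $y\preceq_C y'$ if $y'-y\in C$, and we denote the dual cone by $C^*$. Fix $u\in\inte C$, and consider the compact convex set
$$
Z:=\{z\in C^*~:~\langle u,z\rangle=1\}.
$$
Let $Z_0$ be the set of exposed points of $Z$. Thus a point $z\in Z$ lies in $Z_0$ if and only if some $x\in C$ {\it exposes} it, meaning that $\langle x,z\rangle=0$ and $\langle x,z'\rangle>0$ for all $z'\in Z\setminus\{z\}$. By Straszewicz's theorem \cite[Theorem 18.6]{Rock1970}, $Z$ is the closed convex hull of $Z_0$. Hence
\begin{equation}\label{eq:C}
C=\{y\in\mathbb{R}^m~:~\langle y,z\rangle\geq0,~z\in Z_0\}.
\end{equation}

\begin{definition}
The order $\preceq_C$ is an antilattice if any two vectors that have a greatest lower bound are comparable.
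\end{definition}

The notion goes back to Kadison \cite{Kadison1951}, who proved that the self-adjoint operators on a Hilbert space form an antilattice. The next criterion is essentially due to Kalauch et al. \cite{KLG2014}. We include a proof of the form that we need.

\begin{proposition}\label{prop:anti}
The order $\preceq_C$ is an antilattice if and only if, for all $a,b\in C\setminus\{0\}$, there is $z\in Z_0$ with $\langle a,z\rangle\langle b,z\rangle>0$.
\end{proposition}
\begin{proof}
By subtracting the greatest lower bound, we see that the order fails to be an antilattice exactly when some $a,b\in C\setminus\{0\}$ have greatest lower bound $0$. It suffices to show that $a,b\in C$ have greatest lower bound $0$ if and only if $\langle a,z\rangle\langle b,z\rangle=0$ on $Z_0$.

Suppose that the product vanishes on $Z_0$. Every lower bound $w$ of $a$ and $b$ then satisfies $\langle w,z\rangle\leq0$ on $Z_0$, so $w\preceq_C0$ by \eqref{eq:C}.

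Conversely, suppose that $\langle a,z_0\rangle$ and $\langle b,z_0\rangle$ both exceed $\eta>0$, where $z_0$ is exposed by $x$. The same inequalities hold on a relatively open neighborhood $U$ of $z_0$ in $Z$. For large $t>0$, the vector $w=\eta u-tx$ satisfies $\langle w,z\rangle\leq\eta$ on $U$ and $\langle w,z\rangle\leq0$ on $Z\setminus U$. So $w$ is a lower bound of $a$ and $b$. Since $\langle w,z_0\rangle=\eta$, we have $w\not\preceq_C0$.
\end{proof}

\begin{remark}
A product of two nontrivial cones, such as $\mathbb{R}^m_+$, never defines an antilattice. By Proposition~\ref{prop:anti}, the Lorentz cone defines one for $m\geq3$, and the cone over a polygon defines one if and only if the polygon has at least five sides.
\end{remark}

\section{The Proximal Point Method and Its Directions}\label{sec2}

This section recalls the problem and the method, and identifies the property of the directions that governs efficiency.

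Let $F:M\to\mathbb{R}^m$. A point $q$ {\it dominates} $p$ if $F(q)\preceq_CF(p)$ and $F(q)\neq F(p)$. A point $p$ is {\it efficient} if no point dominates it, and {\it weakly efficient} if $F(p)-F(q)\notin\inte C$ for all $q\in M$. The map $F$ is {\it $C$-convex} if $\langle F(\cdot),z\rangle$ is geodesically convex for all $z\in C^*$. Our standing assumption is:
\begin{description}
\item[{\bf (A1)}] $F$ is continuous and $C$-convex, and $F(M)\subset\inte C$.
\end{description}
For a direction $e\in\inte C$, the scalarization used in \cite{BFP} is
\begin{equation}\label{eq:f}
f_e(y):=\min\{t\in\mathbb{R}~:~te-y\in C\}=\max_{z\in Z}\frac{\langle y,z\rangle}{\langle e,z\rangle}=\sup_{z\in Z_0}\frac{\langle y,z\rangle}{\langle e,z\rangle}.
\end{equation}
It is jointly continuous in $(e,y)$. As a function of $y$ it is convex, positively homogeneous and nondecreasing for $\preceq_C$. We also have $f_e(y+te)=f_e(y)+t$, and $f_{se}=f_e/s$ for $s>0$. Finally, $f_e(y)=t$ if and only if $te-y$ lies on the boundary of $C$.

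Given $p^0\in M$, numbers $\lambda_k>0$ and unit vectors $e^k\in\inte C$, put $f_k:=f_{e^k}$. The {\it proximal point method} of \cite{BFP} is
\begin{equation}\label{eq:alg}
p^{k+1}:=\argmin_{p\in\Omega_k}f_k\Big(F(p)+\frac{\lambda_k}{2}d^2(p,p^k)e^k\Big),\qquad k=0,1,\ldots,
\end{equation}
where $\Omega_k:=\{p\in M~:~F(p)\preceq_CF(p^k)\}$. As in \cite{BFP}, convergence rests on the assumption:
\begin{description}
\item[{\bf (A2)}] The set $\bar\Omega:=\bigcap_{k\geq0}\Omega_k$ is nonempty.
\end{description}
Theorem 3.1 of \cite{BFP} states that, for a continuously differentiable $C$-convex map and bounded $\{\lambda_k\}$, {\bf (A2)} implies convergence to a weakly efficient point. We need the following version of the underlying Fej\'er estimate; compare \cite{Bacak2013,BFP}.

\begin{lemma}\label{lem:fejer}
Under {\bf (A1)}, the sequence $\{p^k\}$ is well defined and
\begin{equation}\label{eq:sum}
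\sum_{i=0}^{k-1}\frac{2}{\lambda_i}\big[f_i(F(p^k))-f_i(F(q))\big]\leq d^2(p^0,q),\qquad q\in\Omega_k.
\end{equation}
If {\bf (A2)} also holds, then $\{p^k\}$ converges to a point $\bar p\in\bar\Omega$.
\end{lemma}
\begin{proof}
The set $\Omega_i$ is nonempty, closed and convex. The function minimized at step $i$ is $\varphi_i=f_i\circ F+\frac{\lambda_i}{2}d^2(\cdot,p^i)$. It is continuous and strongly convex, so it has a unique minimizer $p^{i+1}$ on $\Omega_i$. Clearly $\Omega_{i+1}\subset\Omega_i$.

Let $q\in\Omega_{i+1}$. Applying \eqref{eq:sc} on the geodesic from $p^{i+1}$ to $q$ and letting $t\downarrow0$, we get $\varphi_i(q)\geq\varphi_i(p^{i+1})+\frac{\lambda_i}{2}d^2(p^{i+1},q)$. Therefore
$$
0\leq\frac{2}{\lambda_i}\big[f_i(F(p^{i+1}))-f_i(F(q))\big]\leq d^2(p^i,q)-d^2(p^{i+1},q).
$$
Summing over $i<k$ and using $F(p^k)\preceq_CF(p^{i+1})$ gives \eqref{eq:sum}.

Under {\bf (A2)}, the distance $d(p^k,q)$ is nonincreasing for each $q\in\bar\Omega$, so $\{p^k\}$ has a cluster point $\bar p$. This point lies in every $\Omega_k$. Taking $q=\bar p$ proves convergence.
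\end{proof}

\begin{definition}
A set $E\subset\inte C$ is separating if, for all $y\in\inte C$ and $g\in C\setminus\{0\}$, there is $e\in E$ with $f_e(y+g)>f_e(y)$. We denote by $N(C)$ the least cardinality of a finite separating set, with $N(C)=\infty$ if there is none.
\end{definition}

Rescaling the elements of $E$ by positive numbers does not affect this property. When the property fails, the method stalls.

\begin{proposition}\label{prop:stall}
Suppose that $E\subset\inte C$ is not separating, and let $o\in M$. There is a $C^\infty$ map $F$ satisfying {\bf (A1)}, and {\bf (A2)} for every run of the method, with the following properties:
\begin{itemize}
\item[i)] $o$ is the only efficient point, and $\|F(p)-F(o)\|=d^2(p,o)$ for all $p\in M$;
\item[ii)] if $e^0,\ldots,e^{k-1}\in E$, then $d(p^k,o)\geq\min\{1,d(p^0,o)\}$, whatever the numbers $\lambda_i$. If also $d(p^0,o)\leq1$, then $p^k=p^0$.
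\end{itemize}
\end{proposition}
\begin{proof}
Take $y\in\inte C$ and $g\in C\setminus\{0\}$ with $f_e(y+g)=f_e(y)$ for all $e\in E$. By homogeneity we may assume that $\|g\|=1$. Define
\begin{equation}\label{eq:ex}
F(p):=y+d^2(p,o)\,g.
\end{equation}
Then {\bf (A1)} and item $i$ are clear, and $o\in\bar\Omega$ for every run.

For $e\in E$, the function $f_e\circ F$ attains its global minimum $f_e(y)$ on the whole closed unit ball about $o$. Let $i<k$. If $p^i$ lies in this ball, then $p^{i+1}=p^i$. Otherwise, let $p'\in\Omega_i$ be the point at distance $1$ from $o$ on the segment from $o$ to $p^i$. Every point of the open unit ball has the same value of $f_i\circ F$ as $p'$ and is farther from $p^i$. Hence $d(p^{i+1},o)\geq1$, and item $ii$ follows by induction.
\end{proof}

\begin{remark}
The condition $F(M)\subset\inte C$ cannot simply be dropped. Let $g\neq0$ be a boundary point of $C$ and put $F(p)=(d^2(p,o)-1)g$. Then $f_e\circ F$ vanishes on the unit ball about $o$ for every $e\in\inte C$. So the method stalls there for all cones and all directions.
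\end{remark}

\section{Convergence Analysis}\label{sec3}

We begin with a necessary and sufficient condition on the parameters.

\begin{theorem}\label{th:series}
Fix $\{\lambda_k\}$ and $\{e^k\}$. The limit of $\{p^k\}$ is efficient for all $F$ and $p^0$ satisfying {\bf (A1)} and {\bf (A2)} if and only if
\begin{equation}\label{eq:series}
\sum_{k=0}^\infty\frac{f_k(y+g)-f_k(y)}{\lambda_k}=\infty,\qquad y\in\inte C,\quad g\in C\setminus\{0\}.
\end{equation}
In particular, if $\{\lambda_k\}$ is bounded and $\{e^k\}$ is periodic, this happens if and only if the set of values of $\{e^k\}$ is separating.
\end{theorem}
\begin{proof}
Suppose that $q$ dominates the limit $\bar p$, and put $y=F(q)$ and $g=F(\bar p)-F(q)$. For every $k$ we have $q\in\Omega_k$ and $y+g\preceq_CF(p^k)$. By \eqref{eq:sum}, the series in \eqref{eq:series} is at most $d^2(p^0,q)/2$. This proves sufficiency.

Conversely, suppose that the series converges for some $y$ and $g$, and put $\sigma_k=f_k(y+g)-f_k(y)$. Take $F$ as in \eqref{eq:ex}, write $\rho_k=d(p^k,o)$, and start with $\rho_0=1/2$. The set $\Omega_k$ is the closed ball of radius $\rho_k$ about $o$. The function $s\mapsto f_k(y+sg)$ is convex and nondecreasing, so it is $2\sigma_k$-Lipschitz on $[0,1/4]$.

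If $\rho_{k+1}<\rho_k$, compare $p^{k+1}$ in \eqref{eq:alg} with the point at distance $\rho\in(\rho_{k+1},\rho_k]$ from $o$ on the segment from $o$ to $p^k$. Since $d(p^{k+1},p^k)\geq\rho_k-\rho_{k+1}$, we obtain
$$
\frac{\lambda_k}{2}\big[(\rho_k-\rho_{k+1})^2-(\rho_k-\rho)^2\big]\leq2\sigma_k(\rho^2-\rho_{k+1}^2).
$$
Dividing by $\rho-\rho_{k+1}$ and letting $\rho\downarrow\rho_{k+1}$ gives $\lambda_k(\rho_k-\rho_{k+1})\leq4\sigma_k\rho_{k+1}$. This also holds if $\rho_{k+1}=\rho_k$. Consequently,
$$
d(\bar p,o)\geq\frac12\prod_{k=0}^\infty\Big(1+\frac{4\sigma_k}{\lambda_k}\Big)^{-1}>0,
$$
and $o$ dominates $\bar p$. The last assertion is immediate from \eqref{eq:series}.
\end{proof}

Thus, for bounded $\{\lambda_k\}$, the number $N(C)$ is the shortest period that guarantees efficiency. The next two lemmas give a construction of separating sets and an obstruction to separation. The hypothesis of the first is a conic analogue of the complement property that Balan et al. \cite{BCE2006} use in phase retrieval.

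\begin{lemma}\label{lem:build}
Let $z_1,\ldots,z_N\in Z_0$. Suppose that, for all $y,g\in C\setminus\{0\}$, some $j$ satisfies $\langle y,z_j\rangle\langle g,z_j\rangle>0$. Then there are unit vectors $e_1,\ldots,e_N\in\inte C$ and $c>0$ such that
\begin{equation}\label{eq:unif}
\max_{1\leq j\leq N}\big[f_{e_j}(y+g)-f_{e_j}(y)\big]\geq c\|g\|,\qquad y\in C\setminus\{0\},\quad g\in C.
\end{equation}
In particular, $N(C)\leq N$.
\end{lemma}
\begin{proof}
By compactness there is $\mu>0$ such that, for all $y,g\in C\setminus\{0\}$, some $j$ satisfies
\begin{equation}\label{eq:mu}
\langle y,z_j\rangle\geq\mu\|y\|,\qquad\langle g,z_j\rangle\geq\mu\|g\|.
\end{equation}
Let $x_j$ expose $z_j$, and put $R=\max_{z\in Z}\|z\|$. Since $Z$ is compact, we can choose $\varepsilon>0$ so small that, for every $j$,
\begin{equation}\label{eq:eps}
z\in Z,\quad\langle x_j,z\rangle\leq\varepsilon R/\mu\quad\Longrightarrow\quad\|z-z_j\|\leq\mu/2.
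\end{equation}
Define $e_j=x_j+\varepsilon u\in\inte C$, and note that $\langle e_j,z_j\rangle=\varepsilon$.

Given $y,g\in C\setminus\{0\}$, take $j$ as in \eqref{eq:mu}, and let $z\in Z$ attain the maximum defining $f_{e_j}(y)$. Then
$$
\frac{R\|y\|}{\langle e_j,z\rangle}\geq f_{e_j}(y)\geq\frac{\langle y,z_j\rangle}{\langle e_j,z_j\rangle}\geq\frac{\mu\|y\|}{\varepsilon}.
$$
Hence $\langle x_j,z\rangle\leq\langle e_j,z\rangle\leq\varepsilon R/\mu$. By \eqref{eq:eps} and \eqref{eq:mu}, we get $\langle g,z\rangle\geq\mu\|g\|/2$. It follows that
$$
f_{e_j}(y+g)-f_{e_j}(y)\geq\frac{\langle g,z\rangle}{\langle e_j,z\rangle}\geq\frac{\mu^2}{2\varepsilon R}\|g\|.
$$
Normalizing the vectors $e_j$ changes only the constant.
\end{proof}

\begin{lemma}\label{lem:obst}
Let $E\subset\inte C$ be compact, $a,b\in C\setminus\{0\}$ and $0\leq\theta<1$. Suppose that
$$
\frac{\langle a,z\rangle}{\langle e,z\rangle}\leq\theta f_e(a)\qquad\mbox{for all $e\in E$ and all $z\in Z_0$ with $\langle b,z\rangle>0$.}
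$$
Then $E$ is not separating.
\end{lemma}
\begin{proof}
Since $f_e(a)>0$ and $E$ is compact, there is $\delta>0$ with $\delta f_e(u+b)\leq(1-\theta)f_e(a)$ for all $e\in E$. Put $y=a+\delta u\in\inte C$ and $g=\delta b$. Let $e\in E$ and $z\in Z_0$. If $\langle b,z\rangle>0$, then
$$
\frac{\langle y+g,z\rangle}{\langle e,z\rangle}\leq\theta f_e(a)+\delta f_e(u+b)\leq f_e(a)\leq f_e(y).
$$
If $\langle b,z\rangle=0$, the same quotient equals $\langle y,z\rangle/\langle e,z\rangle$, which is at most $f_e(y)$. By \eqref{eq:f}, $f_e(y+g)\leq f_e(y)$.
\end{proof}

These lemmas yield the main result of the section.

\begin{theorem}\label{th:main}
The following alternative holds.
\begin{itemize}
\item[i)] Suppose that $\preceq_C$ is an antilattice. Then there are a sequence $\{e^k\}$ of period $N\leq m(m+1)/2$ and a constant $\kappa>0$, both depending only on $C$, with the following property. If {\bf (A1)} holds and $\lambda_k\leq\bar\lambda$ for all $k$, then
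\begin{equation}\label{eq:rate}
\|F(p^k)-F(q)\|\leq\frac{\kappa\,\bar\lambda\,d^2(p^0,q)}{k},\qquad q\in\Omega_k,\quad k\geq N.
\end{equation}
If {\bf (A2)} also holds, then $\{p^k\}$ converges to an efficient point.
\item[ii)] Suppose that $\preceq_C$ is not an antilattice, and fix any $\{\lambda_k\}$ and $\{e^k\}$. For every $k$ there are a $C^\infty$ map $F$ and a point $p^0$, satisfying {\bf (A1)} and {\bf (A2)}, and a point $q\in\Omega_k$, such that
$$
\|F(p^k)-F(q)\|=d(p^0,q)=1.
$$
If $\{e^k\}$ lies in a compact subset of $\inte C$, then one map $F$ serves for all $k$. This map has a unique efficient point, and from every other starting point the limit is not efficient.
\end{itemize}
\end{theorem}
\begin{proof}
For item $i$, the matrices $zz^T$ with $z\in Z_0$ span a space of symmetric matrices of dimension $N\leq m(m+1)/2$. Choose $z_1,\ldots,z_N\in Z_0$ such that the matrices $z_jz_j^T$ form a basis of it. Let $y,g\in C\setminus\{0\}$. If $\langle y,z_j\rangle\langle g,z_j\rangle=y^Tz_jz_j^Tg$ vanished for all $j$, then $\langle y,z\rangle\langle g,z\rangle$ would vanish on all of $Z_0$, contrary to Proposition~\ref{prop:anti}. These products are nonnegative, so Lemma~\ref{lem:build} applies.

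Let $\{e^k\}$ run cyclically through the vectors given by that lemma. For $q\in\Omega_k$, apply \eqref{eq:unif} with $y=F(q)$ and $g=F(p^k)-F(q)$. All terms of \eqref{eq:sum} are nonnegative, and each complete cycle contributes at least $2c\|g\|/\bar\lambda$. For $k\geq N$ there are $\lfloor k/N\rfloor\geq k/(2N)$ complete cycles. This gives \eqref{eq:rate} with $\kappa=N/c$. The limit is efficient by Theorem~\ref{th:series}.

For item $ii$, Proposition~\ref{prop:anti} gives $a,b\in C\setminus\{0\}$ with $\langle a,z\rangle\langle b,z\rangle=0$ on $Z_0$. By Lemma~\ref{lem:obst} with $\theta=0$, no compact subset of $\inte C$ is separating. The first assertion follows from Proposition~\ref{prop:stall} with $E=\{e^0,\ldots,e^{k}\}$, $q=o$ and $d(p^0,o)=1$. For the second, take as $E$ a compact subset of $\inte C$ that contains the whole sequence.
\end{proof}

\begin{remark}
The order $1/k$ in \eqref{eq:rate} is optimal for periodic directions. Take $\lambda_i=\bar\lambda$ and $F(p)=(1+\sigma d(p,o))u$, and put $L=\max_if_i(u)$. Each $f_i\circ F$ is $\sigma L$-Lipschitz, so each step has length at most $2\sigma L/\bar\lambda$. With $d(p^0,o)=1$ and $\sigma=\bar\lambda/(4Lk)$, we get $\|F(p^k)-F(o)\|\geq\bar\lambda\|u\|/(8Lk)$.
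\end{remark}

\begin{remark}
Compactness is needed in the last assertion of item $ii$. Let $\{\lambda_k\}$ be bounded and let $\{e^k\}$ be dense among the unit vectors of $\inte C$. For $y\in\inte C$ and $g\in C\setminus\{0\}$ we have $f_y(y+g)>1=f_y(y)$. By continuity, \eqref{eq:series} holds. Thus directions that approach the boundary can force efficiency for every cone, although without a uniform rate unless the order is an antilattice.
\end{remark}

\section{Lower Bounds on the Number of Directions}\label{sec4}

We now estimate $N(C)$ from below. These estimates also bound the number of iterations, and not only for periodic sequences. Indeed, let $k<N(C)$ and prescribe any directions. By Proposition~\ref{prop:stall}, there is a smooth problem on which the first $k$ iterations stay at a dominated starting point.

Our first result shows that the bound $m(m+1)/2$ is asymptotically sharp.

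\begin{theorem}\label{th:poly}
For every $m\geq6$ there is a polyhedral cone $C\subset\mathbb{R}^m$ whose order is an antilattice and for which
$$
N(C)\geq\frac{(m-3)(m-4)}{2}.
$$
Hence the largest finite value of $N(C)$ in dimension $m$ is $m^2/2+O(m)$.
\end{theorem}
\begin{proof}
Put $s=m-3\geq3$. Let $T\subset\mathbb{R}^3$ be the cone over a convex polygon with at least $\max\{5,s(s-1)/2\}$ vertices. Write $T=\{t~:~\tau_l(t)\geq0\mbox{ for all }l\}$, with one linear form $\tau_l$ for each side. Assign a different vertex to each two-element subset $\{i,j\}$ of $\{1,\ldots,s\}$, and cut off a small corner at each assigned vertex. This gives linear forms $\ell_{ij}=\ell_{ji}$, each positive somewhere in $\inte T$, such that the sets
$$
T_{ij}:=\{t\in T\setminus\{0\}~:~\ell_{ij}(t)\geq0\}
$$
are pairwise disjoint. Let $C$ be the set of points $(w,t)\in\mathbb{R}^s\times\mathbb{R}^3$ at which all the forms
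\begin{equation}\label{eq:forms}
\tau_l(t),\qquad w_i,\qquad w_i+w_j-\ell_{ij}(t)\quad(i\neq j)
\end{equation}
are nonnegative. This cone is pointed, since it lies in $\mathbb{R}^s_+\times T$. Its interior contains $(w,t)$ whenever $t\in\inte T$ and all $w_i$ are large.

First we identify $Z_0$. Each form in \eqref{eq:forms} is the only one that vanishes at some point of $C$:
\begin{itemize}
\item for $\tau_l$, take $t$ in the relative interior of the corresponding side and all $w_i$ large;
\item for $w_i$, take $t\in\inte T$, $w_i=0$ and the other coordinates of $w$ large;
\item for $w_i+w_j-\ell_{ij}(t)$, take $t\in\inte T$ with $\ell_{ij}(t)>0$, $w_i=w_j=\ell_{ij}(t)/2$ and the other coordinates of $w$ large.
\end{itemize}
Since these forms generate $C^*$, they are, up to positive factors, exactly the elements of $Z_0$.

Next we check that the order is an antilattice. Let $a=(w,t)$ and $b=(w',t')$ be nonzero points of $C$. If $t$ and $t'$ are both nonzero, then at most four of the forms $\tau_l$ vanish at $t$ or at $t'$. So some $\tau_l$ is positive at both. Otherwise we may assume that $t=0$, and then $w_i>0$ for some $i$. The $s$ forms in \eqref{eq:forms} that involve the $i$-th coordinate are all positive at $a$. If they all vanished at $b$, we would have $w'_i=0$ and $\ell_{ij}(t')=w'_j\geq0$ for every $j\neq i$. There are at least two such $j$, and the sets $T_{ij}$ are disjoint. This would force $t'=0$ and then $w'=0$, which is excluded. Hence Proposition~\ref{prop:anti} applies.

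Finally, let $E$ be a finite separating set and fix $i\neq j$. We claim that some $(w,t)\in E$ has $t\in T_{ij}$. Suppose not, so that $\ell_{ij}(t)<0$ for all $(w,t)\in E$. Let $a,b\in C$ be the $i$-th and $j$-th coordinate vectors, and put
$$
\theta:=\max_{(w,t)\in E}\frac{w_i}{w_i+w_j}<1.
$$
The only element $z$ of $Z_0$ that is positive at both $a$ and $b$ is the one given by $w_i+w_j-\ell_{ij}(t)$. For this $z$ and any $e=(w,t)\in E$,
$$
\frac{\langle a,z\rangle}{\langle e,z\rangle}=\frac{1}{w_i+w_j-\ell_{ij}(t)}\leq\frac{\theta}{w_i}\leq\theta f_e(a).
$$
The last inequality follows by using the form $w_i$ in \eqref{eq:f}. By Lemma~\ref{lem:obst}, $E$ is not separating, and this contradiction proves the claim.

As the sets $T_{ij}$ are disjoint, $E$ has at least $s(s-1)/2$ elements. The last assertion follows from Theorem~\ref{th:main}.
\end{proof}

We turn to the Loewner order. For $\mathbb{K}\in\{\mathbb{R},\mathbb{C}\}$, let $S^r_+(\mathbb{K})$ be the cone of positive semidefinite matrices in the real vector space of self-adjoint $r\times r$ matrices over $\mathbb{K}$, with the trace inner product. We shall turn a separating set into a map between projective spaces, and then apply the cohomological argument that Hopf \cite{Hopf1941} devised for nonsingular bilinear maps. Wang and Xu \cite{WX2019} use obstructions of this type in phase retrieval.

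The real case also needs two known theorems. Call a continuous map $\mathbb{RP}^\nu\times\mathbb{RP}^\nu\to\mathbb{RP}^h$ {\it axial} if it pulls the tautological line bundle back to the tensor product of the tautological line bundles of the two factors. Adem et al. \cite{AGJ1972} proved that, for $h>\nu$, such a map exists only if $\mathbb{RP}^\nu$ immerses in $\mathbb{R}^h$. Davis \cite{Davis1984} proved that, for every integer $s\geq1$, the space $\mathbb{RP}^{2(s+\alpha(s)-1)}$ does not immerse in $\mathbb{R}^{4s-2\alpha(s)}$. Here $\alpha(s)$ is the number of ones in the binary expansion of $s$.

\begin{theorem}\label{th:psd}
For every $r\geq2$,
$$
N(S^r_+(\mathbb{C}))=2r-1,\qquad 2r-6\lceil\log_2r\rceil<N(S^r_+(\mathbb{R}))\leq2r-1.
$$
\end{theorem}
\begin{proof}
For the upper bounds, take $u=I$. Choose unit vectors $a_1,\ldots,a_{2r-1}\in\mathbb{K}^r$, any $r$ of which are linearly independent. The matrix $z_j=a_ja_j^*$ is exposed by $I-a_ja_j^*$. For a nonzero positive semidefinite matrix $y$, the equality $\langle y,z_j\rangle=0$ means that $ya_j=0$, and this holds for at most $r-1$ indices. Two such matrices therefore exclude at most $2r-2$ indices, and Lemma~\ref{lem:build} applies.

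For the lower bounds, let $\{e_1,\ldots,e_N\}$ be separating for $C=S^r_+(\mathbb{K})$. Rescale so that $e_j\preceq_CI$, and choose $\delta>0$ such that every $e_j-\delta I$ is positive definite. For a unit vector $b\in\mathbb{K}^r$, define
$$
y(b):=bb^*+\delta I,\qquad t_j(b):=f_{e_j}(y(b)),\qquad A_j(b):=t_j(b)e_j-\delta I.
$$
Since $bb^*\preceq_Ct_j(b)e_j\preceq_Ct_j(b)I$, we have $t_j(b)\geq1$. Hence $A_j(b)$ is positive definite. The matrix $t_j(b)e_j-y(b)=A_j(b)-bb^*$ lies on the boundary of $C$, so it is singular. Any vector $\xi$ in its kernel satisfies $A_j(b)\xi=(b^*\xi)b$. The kernel is therefore spanned by
$$
\xi_j(b):=A_j(b)^{-1}b.
$$
The map $\xi_j$ is continuous, and $\xi_j(\omega b)=\omega\xi_j(b)$ for every scalar $\omega$ with $|\omega|=1$.

We claim that $\xi_1(b),\ldots,\xi_N(b)$ span $\mathbb{K}^r$ for every $b$. Otherwise, take a unit vector $v$ orthogonal to all of them, and put $g=(\delta/2)vv^*$. Then $y(b)-g\in\inte C$. For each $j$, the matrix $t_j(b)e_j-(y(b)-g)$ is positive semidefinite and annihilates $\xi_j(b)$, so it lies on the boundary of $C$. Thus
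$$
f_{e_j}(y(b)-g)=t_j(b)=f_{e_j}(y(b)),\qquad j=1,\ldots,N,
$$
which contradicts separation. This proves the claim, and in particular $N\geq r$.

By the claim, the continuous map
$$
\beta(b,v):=\big(v^T\xi_1(b),\ldots,v^T\xi_N(b)\big)\in\mathbb{K}^N
$$
does not vanish at any pair of unit vectors. It satisfies $\beta(\omega b,\omega'v)=\omega\omega'\beta(b,v)$ for $|\omega|=|\omega'|=1$. So it induces a continuous map
$$
\bar\beta:\mathbb{KP}^{r-1}\times\mathbb{KP}^{r-1}\longrightarrow\mathbb{KP}^{N-1}.
$$
The rule $b\otimes v\mapsto\beta(b,v)$ identifies the tensor product of the two tautological line bundles with the pullback under $\bar\beta$ of the tautological line bundle of the target.

Let $\mathbb{K}=\mathbb{C}$. The integral cohomology ring of the product is $\mathbb{Z}[x_1,x_2]/(x_1^r,x_2^r)$, where $x_1$ and $x_2$ are the first Chern classes of the tautological bundles. The class $x_1+x_2$ is pulled back from $\mathbb{CP}^{N-1}$, so $(x_1+x_2)^N=0$. On the other hand,
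$$
(x_1+x_2)^{2r-2}=\binom{2r-2}{r-1}x_1^{r-1}x_2^{r-1}\neq0.
$$
Hence $N\geq2r-1$.

Let $\mathbb{K}=\mathbb{R}$, and put $L=\lceil\log_2r\rceil$ and $h=2r-6L$. Suppose that $N\leq h$. Then $h\geq r$, that is, $r\geq6L$. Composing $\bar\beta$ with the inclusion $\mathbb{RP}^{N-1}\subset\mathbb{RP}^h$ gives an axial map. By \cite{AGJ1972}, $\mathbb{RP}^{r-1}$ immerses in $\mathbb{R}^h$. Now take $s=\lfloor(r-1)/2\rfloor-L+1$. We have $1\leq s<2^L$, so $\alpha(s)\leq L$ and
$$
2(s+\alpha(s)-1)\leq r-1,\qquad 4s-2\alpha(s)\geq2r-6L=h.
$$
Restricting the immersion to $\mathbb{RP}^{2(s+\alpha(s)-1)}$ contradicts \cite{Davis1984}. Hence $N>h$.
\end{proof}

\section{Final Remarks}\label{sec5}

The lower bounds above concern the subproblem \eqref{eq:alg}, with directions that are prescribed in advance or drawn by any rule from a set fixed in advance. They do not apply to rules that compute new directions from $F(p^k)$, nor to the different scalarizations of \cite{BIS2005,SC1983}. Within this scope, the possibility of replacing ``weakly efficient'' by ``efficient'' in \cite[Theorem 3.1]{BFP}, for maps satisfying {\bf (A1)}, is decided by the cone and the parameters alone. The dimension and the curvature of $M$ play no role.

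Two values are not determined exactly. The largest finite value of $N(C)$ in dimension $m\geq6$ lies between $(m-3)(m-4)/2$ and $m(m+1)/2$, and we do not know its linear term. We also do not know whether $N(S^r_+(\mathbb{R}))=2r-1$ for every $r$. The proof of Theorem~\ref{th:psd} tests separation only near matrices of rank one, and matrices of higher rank may give further obstructions.

\end{document}
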